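# Recovering Sums of Low-Rank Unfoldings via Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of tensors, each of low rank in a different unfolding, usually has no low-rank unfolding, and its terms may be arbitrarily larger than the sum. We study the recovery of all $N$-way tensors of side $n$ that are sums of $r$ outer products of tensors of order at most $w$. For fixed $N$, a polynomial-time iterative hard thresholding algorithm recovers them from $r^{O(1)}n^{\max\{w,N/2\}}$ Gaussian measurements. It converges linearly with rate $\frac12$, is stable under noise, and needs no incoherence or conditioning assumption. The exponent of $n$ is optimal for $w\ge N/2$. The main tool is a new thresholding operator built from random contractions. We also obtain relative-error approximation and approximate completion for these tensors.

*Keywords:* iterative hard thresholding; low-rank tensor recovery; latent tensor model; tensor completion.

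## 1. Introduction

The problem of recovering a low-rank tensor $\mathcal X\in\mathbb R^{n\times\cdots\times n}$ of order $N$ from measurements $\mathbf b=\mathscr A(\mathcal X)+\boldsymbol\epsilon$ is usually reduced to matrix problems by unfolding. Zhang, Yang and Huang (2013) proposed the minimum $n$-rank approximation model

$$\min_{\mathcal X}\ \|\mathscr A(\mathcal X)-\mathbf b\|_2^2\quad\text{s.t.}\quad \operatorname{rank}(\mathcal X_{<i>})\le r_i\ \ \forall i,\tag{1.1}$$

together with an algorithm that averages truncated singular value decompositions of the unfoldings. Their isometry hypothesis requires at least $n^{N-1}$ measurements. Their iterates need not be feasible for (1.1): each is a *sum* of tensors that have low rank in different unfoldings.

Such sums form the latent model of Tomioka, Hayashi and Kashima (2010). For a single summand, a balanced unfolding greatly reduces the number of measurements (Mu et al., 2014). It is natural to ask whether this saving survives when different unfoldings are added together. The first case is

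$$\mathcal X_{ijkl}=\sum_{t=1}^r\big(A^t_{ij}B^t_{kl}+C^t_{ik}D^t_{jl}+E^t_{il}F^t_{jk}\big).\tag{1.2}$$

This tensor has $O(rn^2)$ parameters, but in general all its unfoldings have full rank. Moreover, large terms can cancel across the three unfoldings.

We call an outer product of tensors of order at most $w$ a *$w$-product*. Let $\operatorname{rank}_w(\mathcal X)$ be the least number of $w$-products with sum $\mathcal X$. In this paper we consider the model

$$\min_{\mathcal X}\ \|\mathscr A(\mathcal X)-\mathbf b\|_2^2\quad\text{s.t.}\quad\operatorname{rank}_w(\mathcal X)\le r.\tag{1.3}$$

For $w=1$ this is the CP rank, which is at most $\prod_i r_i$ under the constraints of (1.1). For $w=N-1$ it is the partition rank (Naslund, 2020), which is at most $\sum_i r_i$ for the iterates just described. The tensor (1.2) has $\operatorname{rank}_2\le 3r$.

We prove that $r^{O(1)}n^{\max\{w,N/2\}}$ Gaussian measurements suffice to recover, in polynomial time, every tensor with $\operatorname{rank}_w\le r$ (Theorem 4.7). In particular, $r^{O(1)}n^2$ measurements suffice for (1.2). At least $n^w$ are necessary for any method.

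Earlier guarantees concern narrower classes or need further assumptions. For low $n$-rank tensors, Rauhut, Schneider and Stojanac (2017) proved convergence of hard thresholding under an assumption on the accuracy of the truncation. Barak and Moitra (2016), Tong et al. (2022) and Luo and Zhang (2024) reached the exponent $N/2$ for low CP or Tucker rank, with bounds that depend on the factors or on a condition number. For sums over several unfoldings, the denoising bound of Tomioka and Suzuki (2013) contains a coherence term that does not vanish with the noise. The exact decomposition theorem of Li et al. (2020) also assumes incoherence. We know of no earlier polynomial-time guarantee covering all tensors (1.2) with $r^{O(1)}n^2$ measurements.

Our algorithm follows the head-and-tail scheme of Hegde, Indyk and Schmidt (2015). Its thresholding step extends the bicriteria approximation of Song, Woodruff and Zhong (2019) beyond $w=1$. The analysis borrows two ideas from exact algebra. One is the lopsided unfolding of Limaye, Srinivasan and Tavenas (2021). The other is to obtain decompositions by differentiating a rational identity, as in Cohen and Moshkovitz (2023) and Moshkovitz and Zhu (2022, 2026). Our main task is to make these ideas stable, with constants independent of $n$ and of the sizes of the summands.

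The paper is organized as follows. Section 2 fixes notation, Section 3 presents the algorithms, and Section 4 proves convergence. Section 5 discusses implementation and relative error. Section 6 treats tensor completion, and Section 7 concludes.

## 2. Preliminary knowledge

Let $n\ge2$, $N\ge2$, $1\le w\le N-1$, and

$$\mathbb T=(\mathbb R^n)^{\otimes N},\qquad \bar w=\max\{w,N/2\}.$$

Constants $C$ depend only on $N$, and $\operatorname{poly}(t)$ denotes a quantity bounded by $Ct^C$. We identify tensors with multilinear forms. For $T\subset[N]$, the unfolding $\mathcal X_{<T>}$ has rows indexed by the modes in $T$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$.

A partition $\pi$ of $[N]$ is *admissible* if its blocks have size at most $w$. Thus a $w$-product is a tensor $\bigotimes_{T\in\pi}\mathcal U_T$ with $\pi$ admissible. Let $\mathscr P$ be the set of $w$-products of norm one, and put

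$$\operatorname{dist}_r(\mathcal Y)=\inf\{\|\mathcal Y-\mathcal X\|_F:\operatorname{rank}_w(\mathcal X)\le r\}.$$

The Gaussian width of a symmetric set $S$ is $\omega(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ standard Gaussian. We use three published results.

**(F1)** (Liaw et al., 2017.) If $A$ has $m$ rows and independent $\mathcal N(0,1/m)$ entries, then with probability at least $1-2e^{-u^2}$,

$$\sup_{x\in S}\big|\|Ax\|_2-\|x\|_2\big|\le Cm^{-1/2}\Big(\omega(S)+u\sup_{x\in S}\|x\|_2\Big).$$

**(F2)** A class of sets $\{g:P(\theta,g)>0\}$, where $P$ is a polynomial of degree at most $N$ in $\theta\in\mathbb R^d$, has VC dimension at most $Cd$ (Goldberg and Jerrum, 1995). For any probability measure, a class of VC dimension $d\ge1$ has $t$-packing number at most $(C/t)^d$ in $L^1$, for $t\le1$ (Haussler, 1995).

**(F3)** Let $\Xi$ be a centered Gaussian matrix with both dimensions at most $d$, where $d\ge2$. Put $\sigma^2=\max\{\|\mathbb E\Xi\Xi^\top\|,\|\mathbb E\Xi^\top\Xi\|\}$, and let $v^2$ be the norm of the covariance matrix of its entries. Then

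$$\mathbb E\|\Xi\|\le C\sigma\sqrt{\log d},\qquad \mathbb E\|\Xi\|\le C(\sigma+v\log^{3/2}d).$$

The first is the noncommutative Khintchine inequality, and the second is due to Bandeira, Boedihardjo and van Handel (2023). A standard Gaussian $d_1\times d_2$ matrix has expected norm at most $\sqrt{d_1}+\sqrt{d_2}$.

## 3. Iterative hard thresholding for low $w$-rank recovery

Truncating the unfoldings is of no use for (1.2). We contract the other modes with a grid of random vectors instead. The integer $q=\operatorname{poly}(r)$ below is specified in Section 4.

> **Algorithm 3.1** (the thresholding operator $H_r$)
>
> **Input:** $\mathcal Y$, $r$.
>
> 1. Draw independent standard Gaussian vectors $g_{i,j}\in\mathbb R^n$ for $i\in[N]$, $j\in[q]$.
> 2. For $1\le|T|\le w$, let $U_T$ be the span of all tensors obtained from $\mathcal Y$ by contracting each mode $i\notin T$ with one of $g_{i,1},\dots,g_{i,q}$.
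> 3. Let $\mathbb V(\mathcal Y)=\sum_{\pi\text{ admissible}}\bigotimes_{T\in\pi}U_T$.
>
> **Output:** the orthogonal projection $H_r(\mathcal Y)$ of $\mathcal Y$ onto $\mathbb V(\mathcal Y)$.

The gradient will be filtered through a convex set $\mathscr K$, the convex hull of the following bodies.

- For each partition $(S,S^c)$ with both parts of size at most $\bar w$, take $\{\mathcal V:\|\mathcal V_{<S>}\|_*\le1\}$.
- For each partition $(S_1,S_2,S_3)$ into nonempty parts of size at most $N/2$, take the tensors $\mathcal V$ for which there are $P,M$ with

$$\begin{pmatrix}P&\mathcal V_{<S_1>}\\ \mathcal V_{<S_1>}^\top&M\end{pmatrix}\succeq0,\qquad \operatorname{tr}P\le1,\quad\operatorname{tr}M\le1,\quad\|M^{\rm pt}\|_*\le1.\tag{3.1}$$

Here $M^{\rm pt}_{(j,k),(j',k')}=M_{(j,k'),(j',k)}$, where $j,j'$ index $S_2$ and $k,k'$ index $S_3$. The second body is a relaxation of the kind used by Barak and Moitra (2016).

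The set $\mathscr K$ is symmetric and lies in the Frobenius unit ball. It also contains $\mathscr P$. Indeed, if a block of a $w$-product has size at least $N/2$, separate that block from the rest. Otherwise, merge blocks as long as the merged size is at most $N/2$. Two or three groups remain. In the latter case the tensor is $x\otimes y\otimes z$ with unit factors, and (3.1) holds with $P=xx^\top$ and $M=yy^\top\otimes zz^\top$.

We write $h(\mathcal W)=\max_{\mathcal V\in\mathscr K}\langle\mathcal W,\mathcal V\rangle$. The parameters $a$ and $\eta$ of the next algorithm are fixed before Theorem 4.7.

> **Algorithm 3.2** (iterative hard thresholding for (1.3))
>
> **Input:** $\mathscr A$, $\mathbf b$, $r$, and a failure probability $\beta\in(0,1)$. Set $\mathcal X^0=0$.
>
> For $k=0,1,2,\dots$:
>
> 1. Put $\rho=\|\mathbf b-\mathscr A(\mathcal X^k)\|_2$ and $\mathcal D=\mathscr A^*(\mathbf b-\mathscr A(\mathcal X^k))$.
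> 2. Minimize $\|\mathcal D-\mathcal V\|_F^2$ over $\mathcal V\in2a\rho\mathscr K$, to within $\eta^2\rho^2$. Put $\mathcal Y^k=\mathcal X^k+\mathcal V$.
> 3. Compute $H_r(\mathcal Y^k)$ independently $\lceil\log_2(2(k+1)^2/\beta)\rceil$ times. Let $\mathcal X^{k+1}$ be the result nearest to $\mathcal Y^k$.

## 4. Convergence Results

We first show that one evaluation of a low $w$-rank tensor can be predicted stably from evaluations that share at most $w$ arguments with it. Differentiating the prediction will give an approximant in $\mathbb V(\mathcal Y)$. The basic step is a regularized Schur complement,

$$\psi_\lambda(u,M,v)=u^\top(M^\top M+\lambda^2I)^{-1}M^\top v,\qquad\lambda>0.$$

**Lemma 4.1.** *Let $B=\begin{pmatrix}\gamma&u^\top\\ v&M\end{pmatrix}$. Suppose that the orthogonal projectors onto its row space and its column space both have $(1,1)$ entry at most $\frac12$. If $\tilde u,\tilde M,\tilde v$ differ from $u,M,v$ by at most $\lambda$ in norm, then*

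$$|\psi_\lambda(\tilde u,\tilde M,\tilde v)-\gamma|\le8\lambda.$$

*Proof.* Let $z$ be the projection of $e_1$ onto $\ker B$. Then $\|z\|_2^2=z_1\ge\frac12$. Dividing $z$ by $z_1$ gives a vector $c$ with $\|c\|_2\le1$, $v=Mc$ and $\gamma=u^\top c$. Similarly, $u=M^\top d$ with $\|d\|_2\le1$. Hence $\gamma=d^\top Mc$, and

$$\tilde v=\tilde Mc+\xi,\qquad\tilde u=\tilde M^\top d+\zeta,\qquad\|\xi\|_2,\|\zeta\|_2\le2\lambda.$$

Put $Q=(\tilde M^\top\tilde M+\lambda^2I)^{-1}\tilde M^\top$. The singular value decomposition gives

$$\|Q\|\le\frac1{2\lambda},\qquad\|Q\tilde M\|,\|\tilde MQ\|\le1,\qquad\|\tilde MQ\tilde M-\tilde M\|\le\frac\lambda2.$$

Now expand

$$\tilde u^\top Q\tilde v=d^\top\tilde MQ\tilde Mc+d^\top\tilde MQ\xi+\zeta^\top Q\tilde Mc+\zeta^\top Q\xi.$$

The first term is within $3\lambda/2$ of $\gamma$. Each of the other three has absolute value at most $2\lambda$. ∎

We apply this step recursively. Put $\delta_0=3^{-N}/(32(N+2))$ and $\nu_N=1$. For $\ell=N,\dots,w+1$, define

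$$p_\ell=\lceil4Nr\nu_\ell/\delta_0\rceil,\qquad q_\ell=p_\ell^{\,w},\qquad\nu_{\ell-1}=\nu_\ell q_\ell^2.$$

Take $q=q_{w+1}$ in Algorithm 3.1. Given $\tau>0$, set $t_w=\tau\sqrt{\nu_w/\delta_0}$ and $t_\ell=8q_\ell t_{\ell-1}$. The numbers $q$, $\nu_w$ and $t_N/\tau$ are all $\operatorname{poly}(r)$.

The *level* of a multi-index $\mathbf j\in[q]^N$ is the number of its coordinates equal to $1$. Suppose that $\mathbf j$ has level $\ell>w$, and let $i_0,\dots,i_w$ be the first $w+1$ positions at which it equals $1$. The *grid* of $\mathbf j$ is the following $q_\ell\times q_\ell$ array of multi-indices:

- the row index is $j_{i_0}\in[q_\ell]$;
- the column index is $(j_{i_1},\dots,j_{i_w})\in[p_\ell]^w$;
- all other coordinates are those of $\mathbf j$.

Its top left corner is $\mathbf j$, and every other entry has smaller level.

Introduce a variable $y_{\mathbf j}$ for each $\mathbf j$ of level at most $w$, and put $\Phi_{\mathbf j}=y_{\mathbf j}$ for these indices. For $\mathbf j$ of level $\ell>w$, define $\Phi_{\mathbf j}$ by applying $\psi_\lambda$, with $\lambda=q_\ell t_{\ell-1}$, to the functions $\Phi_{\mathbf j'}$ at the other entries of its grid. Write $\Phi=\Phi_{(1,\dots,1)}$.

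Expanding all indices of level $\ell$ multiplies the number of pending indices by at most $q_\ell^2$. So the recursion uses at most $\nu_\ell$ grids at level $\ell$, and at most $\nu_w$ variables. Clearing denominators at each of the at most $N$ levels shows that $\Phi$ is a rational function of degree $\operatorname{poly}(r)$ whose denominator has no real zero.

**Lemma 4.2.** *Let $\operatorname{rank}_w(\mathcal X)\le r$ and $\|\mathcal Y-\mathcal X\|_F\le\tau$. Put $y_{\mathbf j}=\mathcal Y(g_{1,j_1},\dots,g_{N,j_N})$. Then, with probability at least $1-2\delta_0$,*

$$|\Phi(y)-\mathcal X(g_{1,1},\dots,g_{N,1})|\le t_N.$$

*Proof.* Put $x_{\mathbf j}=\mathcal X(g_{1,j_1},\dots,g_{N,j_N})$, and let $B$ be the matrix of these values on a grid of level $\ell$.

Consider one $w$-product in a decomposition of $\mathcal X$. Its block containing $i_0$ misses at least one of $i_1,\dots,i_w$. Another factor therefore depends on some column coordinates and does not depend on the row. Changing these coordinates only rescales a column. This product thus contributes rank at most $p_\ell^{w-1}$, and

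$$\operatorname{rank}B\le rq_\ell/p_\ell.$$

The law of $B$ is invariant under permutations of the rows and under permutations of the values of each column coordinate. These act transitively on rows and on columns. Each projector in Lemma 4.1 has trace $\operatorname{rank}B$, so its $(1,1)$ entry has expectation at most $r/p_\ell$. By Markov's inequality, the projector hypothesis fails with probability at most $4r/p_\ell$. It therefore holds on all the grids used, except with probability

$$\sum_\ell4r\nu_\ell/p_\ell\le\delta_0.$$

Also $\mathbb E(y_{\mathbf j}-x_{\mathbf j})^2\le\tau^2$. Except with probability $\delta_0$, all the variables used satisfy $|y_{\mathbf j}-x_{\mathbf j}|\le t_w$.

On these events we induct on the level. If the inputs of a grid of level $\ell$ have errors at most $t_{\ell-1}$, their total Euclidean error is at most $q_\ell t_{\ell-1}$. By Lemma 4.1, the output has error at most $t_\ell$. ∎

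For a function $f(z_1,\dots,z_N)$ of $N$ vectors in $\mathbb R^n$, let $\nabla f\in\mathbb T$ be its mixed derivative, taken once in each $z_i$. The next lemma shows that differentiation costs nothing in terms of $n$. Rotating Gaussian vectors and counting crossings is a device used by Kane (2011).

**Lemma 4.3.** *Let $z_1,\dots,z_N$ be independent standard Gaussian vectors. Let $f$ be a quotient of polynomials of degree at most $D$ in each $z_i$, whose denominator has no real zero. Its coefficients may be random and independent of $z$. If $\Pr(|f(z)|>t)\le2\delta_0$, then with probability at least $\frac78$,*

$$\|\nabla f(z)\|_F\le\sqrt2\,(2^ND/\delta_0)^Nt.$$

*Proof.* Let $z'$ be an independent copy of $z$, and put

$$F_0(\theta)=f\big((z_i\cos\theta_i+z_i'\sin\theta_i)_{i\le N}\big),\qquad F_k=\partial_{\theta_1}\cdots\partial_{\theta_k}F_0.$$

By rotation invariance, the law of $(F_0(\theta),\dots,F_N(\theta))$ does not depend on $\theta$.

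For $k<N$, the function $F_k$ is a quotient of trigonometric polynomials of degree at most $2^kD$ in $\theta_{k+1}$. Unless it is constant in that variable, it takes each value at most $2^ND$ times per period. Hence

$$\int_0^{2\pi}\mathbf 1_{\{|F_k|\le s\}}|F_{k+1}|\,d\theta_{k+1}\le2s\cdot2^ND.$$

Taking expectations and applying Markov's inequality gives

$$\Pr\big(|F_k|\le s,\ |F_{k+1}|>2^NDs/\delta_0\big)\le\delta_0.$$

With $s_N=(2^ND/\delta_0)^Nt$, it follows that

$$\Pr(|F_N(0)|>s_N)\le(N+2)\delta_0=3^{-N}/32.$$

Condition on $f$ and $z$. Then $F_N(0)=\nabla f(z)(z_1',\dots,z_N')$ is a multilinear Gaussian form. Its second moment is $\|\nabla f(z)\|_F^2$, and its fourth moment is at most $3^N\|\nabla f(z)\|_F^4$. If $\|\nabla f(z)\|_F>\sqrt2s_N$, the Paley–Zygmund inequality gives $|F_N(0)|>s_N$ with conditional probability at least $3^{-N}/4$. So $\|\nabla f(z)\|_F>\sqrt2s_N$ has probability at most $\frac18$. ∎

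We can now establish the two approximation properties that the iteration needs.

**Theorem 4.4.** *There are $R_0,\kappa=\operatorname{poly}(r)$ and $1\le a(r,\eta)=\operatorname{poly}(r/\eta)$, all independent of $n$, with the following properties.*

*(i) For every $\mathcal Y$ we have $\operatorname{rank}_wH_r(\mathcal Y)\le R_0$. With probability at least $\frac78$,*

$$\|\mathcal Y-H_r(\mathcal Y)\|_F\le\kappa\operatorname{dist}_r(\mathcal Y).$$

*(ii) If $\operatorname{rank}_w(\mathcal X)\le r$, $\|\mathcal X\|_F\le1$ and $0<\eta\le1$, then $\mathcal X$ is within distance $\eta$ of $a(r,\eta)\operatorname{conv}\mathscr P$.*

*Proof.* Since $\dim U_T\le q^N$, the space $\mathbb V(\mathcal Y)$ is spanned by at most $R_0=Cq^{N^2}$ $w$-products.

Let $\mathcal X,\mathcal Y,\tau$ be as in Lemma 4.2. Regard the values $y_{\mathbf j}$ as functions of $z_i=g_{i,1}$, with the other Gaussian vectors fixed. Put $\mathcal Z=\nabla[\Phi(y(z))]$. The mixed derivative of the form $\mathcal X(z)$ is the tensor $\mathcal X$. Applying Lemmas 4.2 and 4.3 to $\Phi(y(z))-\mathcal X(z)$ gives, with probability at least $\frac78$,

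$$\|\mathcal Z-\mathcal X\|_F\le\kappa_0\tau,\qquad1\le\kappa_0=\operatorname{poly}(r).\tag{4.1}$$

By the chain rule,

$$\mathcal Z=\sum_\pi\ \sum_{(\mathbf j_T)_{T\in\pi}}\frac{\partial^{|\pi|}\Phi}{\prod_{T\in\pi}\partial y_{\mathbf j_T}}(y)\ \bigotimes_{T\in\pi}\nabla_Ty_{\mathbf j_T}.\tag{4.2}$$

Here $\pi$ runs over all partitions of $[N]$, and $\nabla_T$ differentiates once in each $z_i$ with $i\in T$. The factor $\nabla_Ty_{\mathbf j}$ vanishes unless $j_i=1$ for all $i\in T$. In that case $|T|\le w$, and the factor is one of the contractions spanning $U_T$. Hence $\mathcal Z\in\mathbb V(\mathcal Y)$.

For every $\tau>\operatorname{dist}_r(\mathcal Y)$, we therefore have $\|\mathcal Y-H_r(\mathcal Y)\|_F\le(1+\kappa_0)\tau$ with probability at least $\frac78$. The operator $H_r$ does not depend on $\tau$. Letting $\tau$ decrease to $\operatorname{dist}_r(\mathcal Y)$ proves (i).

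For (ii), take $\mathcal Y=\mathcal X$ and $\tau=\eta/\kappa_0$. Every partial or complete contraction of $\mathcal X$ with the Gaussian vectors has mean square norm at most one. There are at most $(q+1)^N$ contractions. With probability at least $\frac78$, all have norm at most $\sqrt{8(q+1)^N}$. Fix an outcome on which this bound and (4.1) both hold.

A partial derivative of $\psi_\lambda$ of order at most $N$ is a sum of at most $C$ products, each with at most $C$ factors. The factors are $u$, $v$, $M$, coordinate vectors and matrices, and $(M^\top M+\lambda^2I)^{-1}$. The last has norm at most $\lambda^{-2}$, and every $\lambda$ in the recursion is at least $\tau$. The recursion has depth at most $N$, so all coefficients in (4.2) are $\operatorname{poly}(r/\eta)$ in absolute value. Thus (4.2) is a sum of $\operatorname{poly}(r)$ $w$-products, each of norm $\operatorname{poly}(r/\eta)$. This proves (ii). ∎

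**Remark.** For a single unfolding, the analogue of (ii) holds with weight $\sqrt r$. That bound is false for (1.2), so cancellation has a real cost. The following example is in the spirit of Alman and Williams (2017) and Hrubeš (2024).

Let $\mathcal X_0$ be the indicator of $\{(i,j,i+j,i-j)\}\subset\mathbb Z_3^4$. Its three balanced unfoldings are permutation matrices, and the permutation in the unfolding $12|34$ has three cycles. Put $\mathcal B_{ijkl}=\delta_{ik}\delta_{jl}$. Then $\mathcal B$ has rank one in $13|24$, and $\mathcal X_0-\mathcal B$ has rank six in $12|34$.

Expand the $k$th Kronecker power $\mathcal X$ of $(\mathcal X_0-\mathcal B)+\mathcal B$. Group the terms according to whether at least $7k/9$ factors equal $\mathcal X_0-\mathcal B$. Counting product basis vectors in the two column spaces gives

$$\operatorname{rank}_2\mathcal X\le9^k\Big(\Pr\big[\operatorname{Bin}(k,\tfrac23)\ge\tfrac{7k}9\big]+\Pr\big[\operatorname{Bin}(k,\tfrac19)\ge\tfrac{2k}9\big]\Big)\le2\cdot9^ke^{-2k/81}.$$

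However, $\|\mathcal X\|_F=3^k$, and $\langle\mathcal X,\mathcal V\rangle\le1$ for all $\mathcal V\in\mathscr P$. So for $N=4$ and $w=2$, the weight $a(r,\frac12)$ must be at least a constant times $r^{0.505}$.

We turn to the measurements.

**Definition 4.5.** Let $\mathscr S_R$ be the set of unit tensors with $\operatorname{rank}_w\le R$. The map $\mathscr A$ is an *$(R,\delta)$-isometry* if

$$|\langle\mathscr A(\mathcal U),\mathscr A(\mathcal V)\rangle-\langle\mathcal U,\mathcal V\rangle|\le\delta\qquad\text{for all }\mathcal U,\mathcal V\in\mathscr S_R\cup\mathscr K.$$

**Lemma 4.6.** *Let $0<\delta\le1$ and $m\ge C\delta^{-2}(Rn^w+n^{\bar w})$. A map $\mathscr A:\mathbb T\to\mathbb R^m$ with independent $\mathcal N(0,1/m)$ entries is an $(R,\delta)$-isometry with probability at least $1-2\exp(-n^{\bar w})$.*

*Proof.* By (F1) and polarization, it suffices to prove that $\omega(\mathscr S_R)^2\le CRn^w$ and $\omega(\mathscr K)^2\le Cn^{\bar w}$.

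The set $\mathscr S_R$ lies in the image of a polynomial map of degree at most $N$ in $CRn^w$ variables. Two unit tensors at distance $t$ define half-spaces whose symmetric difference has Gaussian measure at least $t/\pi$. By (F2), the logarithm of the $t$-covering number of $\mathscr S_R$ is at most $CRn^w\log(C/t)$. Dudley's entropy integral gives the first bound.

Each nuclear norm ball in the definition of $\mathscr K$ has width at most $2n^{\bar w/2}$. Now consider a body (3.1), with support function $h_3$ and dimensions $d_s=n^{|S_s|}$. Let $G,G'$ be independent standard Gaussian $d_1\times d_2\times d_3$ arrays. For later use, fix a zero-one array $\chi$, and let $H,H'$ be the first unfoldings of the entrywise products $\chi\circ G$ and $\chi\circ G'$. In this lemma $\chi\equiv1$.

The block inequality in (3.1) gives $\mathcal V_{<S_1>}=P^{1/2}OM^{1/2}$ with $\|O\|\le1$. With the diagonal matrix $\Delta=\mathbb EH^\top H$, we obtain

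$$\langle H,\mathcal V_{<S_1>}\rangle^2\le\operatorname{tr}(H^\top HM)\le\|\Delta\|+\|(H^\top H-\Delta)^{\rm pt}\|.$$

The matrix $H^\top H-H'^\top H'$ has the same law as $H^\top H'+H'^\top H$. Jensen's inequality therefore gives

$$\mathbb Eh_3(\chi\circ G)^2\le\max_{j,k}\sum_i\chi_{ijk}+2\,\mathbb E\|\Xi\|,\qquad\Xi_{(j,k),(j',k')}=\sum_iH_{ijk'}H'_{ij'k}.\tag{4.3}$$

Let $\chi\equiv1$ and condition on $G'$. For the Gaussian matrix $\Xi$, the parameters of (F3) are

$$\sigma^2=\max\{d_3\|G'_{<3>}\|^2,\ d_2\|G'_{<2>}\|^2\},\qquad v=\|G'_{<1>}\|.$$

Since $n\le d_s\le n^{N/2}$ and $d_1d_2d_3=n^N$, we have $\mathbb E\sigma\le Cn^{N/2}$ and $\mathbb Ev\le2n^{(N-1)/2}$. The second inequality in (F3) bounds (4.3) by $Cn^{N/2}$. Summing the widths of the at most $C$ bodies completes the proof. ∎

With the constants of Theorem 4.4, set

$$R=r+R_0,\qquad\eta=\frac1{12(\kappa+1)},\qquad a=a(R,\eta),\qquad\delta=\frac{\eta^2}a.$$

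The numbers $R$, $1/\eta$, $a$ and $1/\delta$ are all $\operatorname{poly}(r)$.

**Theorem 4.7.** *Let $\mathscr A$ be an $(R,\delta)$-isometry. Let $\operatorname{rank}_w(\mathcal X^*)\le r$ and $\mathbf b=\mathscr A(\mathcal X^*)+\boldsymbol\epsilon$. With probability at least $1-\beta$ over its own randomness, Algorithm 3.2 satisfies, for all $k$,*

$$\|\mathcal X^*-\mathcal X^{k+1}\|_F\le\tfrac12\|\mathcal X^*-\mathcal X^k\|_F+\operatorname{poly}(r)\|\boldsymbol\epsilon\|_2.$$

*Consequently,*

$$\|\mathcal X^*-\mathcal X^k\|_F\le2^{-k}\|\mathcal X^*\|_F+\operatorname{poly}(r)\|\boldsymbol\epsilon\|_2.$$

*A Gaussian map with $m\ge Cr^Cn^{\max\{w,N/2\}}$ rows satisfies the hypothesis with probability at least $1-2\exp(-n^{\bar w})$.*

*Proof.* The last assertion is Lemma 4.6. Fix $k$, and put

$$\mathcal E=\mathcal X^*-\mathcal X^k,\qquad x=\|\mathcal E\|_F,\qquad e=\|\boldsymbol\epsilon\|_2,\qquad\mathcal W=\mathcal D-\mathcal E.$$

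Since $\operatorname{rank}_w(\mathcal E)\le R$, the isometry property gives

$$x/2-e\le\rho\le2(x+e),\qquad h(\mathcal W)\le\delta x+2e.$$

The tensor $\min\{1,2\rho/x\}\mathcal E$, taken as zero if $x=0$, has norm at most $2\rho$ and is within $2e$ of $\mathcal E$. By Theorem 4.4(ii) and the inclusion $\mathscr P\subset\mathscr K$, there is $\mathcal V_0\in2a\rho\mathscr K$ with

$$\|\mathcal E-\mathcal V_0\|_F\le\eta x+2e.$$

Comparing the tensor $\mathcal V$ of step 2 with $\mathcal V_0$, we obtain

$$\begin{aligned}\|\mathcal E-\mathcal V\|_F^2&\le\|\mathcal E-\mathcal V_0\|_F^2+2\langle\mathcal W,\mathcal V-\mathcal V_0\rangle+\eta^2\rho^2\\&\le(\eta x+2e)^2+8a\rho(\delta x+2e)+\eta^2\rho^2\\&\le(\eta x+2e)^2+24\eta^2(x+e)^2+64a^2e^2/\eta^2.\end{aligned}$$

The last line uses $a\delta=\eta^2$ and $16a\rho e\le\eta^2\rho^2+64a^2e^2/\eta^2$. Hence

$$\|\mathcal X^*-\mathcal Y^k\|_F\le6\eta x+15ae/\eta.$$

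By Theorem 4.4(i), except with conditional probability $\beta/(2(k+1)^2)$, step 3 gives

$$\|\mathcal X^*-\mathcal X^{k+1}\|_F\le(\kappa+1)\|\mathcal X^*-\mathcal Y^k\|_F\le\tfrac12x+\operatorname{poly}(r)\,e.$$

The failure probabilities sum to less than $\beta$. Iterating this inequality completes the proof. ∎

**Remark.** For $r\le n^{N-w}$, fix $r$ distinct coordinate tensors on $N-w$ modes and multiply them by arbitrary tensors on the other $w$ modes. The sums form a linear space of dimension $rn^w$ on which $\operatorname{rank}_w\le r$. Every recovery method therefore needs $m\ge rn^w$, and the exponent of $n$ in Theorem 4.7 is optimal for $w\ge N/2$.

For $w<N/2$, the exponent matches the conjectured computational threshold for rank-one tensors. Luo and Zhang (2024) give low-degree evidence for that threshold. It is not proved here.

## 5. Implementation Details

*Cost.* We work in real arithmetic, with Gaussian sampling and singular value decompositions as available operations. Algorithm 3.1 is a least squares problem with $\operatorname{poly}(r)$ unknowns. The function $\Phi$ and the scale $\tau$ occur only in its analysis. Step 2 of Algorithm 3.2 is a semidefinite program of size $n^{O(N)}$, solved to a prescribed accuracy. For fixed $N$, the first $k$ iterations thus take time polynomial in $n,m,r,k$ and $\log(1/\beta)$.

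*Relative error.* The factor $\kappa$ in Theorem 4.4 can be reduced to $1+\varepsilon$ by singular value thresholding of the residual.

**Theorem 5.1.** *Given $\mathcal Y$, $r$ and $0<\varepsilon\le1$, one can compute in time $\operatorname{poly}(nr/\varepsilon)$ a sum $\mathcal Z$ of $\operatorname{poly}(r/\varepsilon)$ $w$-products such that, with probability at least $\frac78$,*

$$\|\mathcal Y-\mathcal Z\|_F\le(1+\varepsilon)\operatorname{dist}_r(\mathcal Y).$$

*Proof.* Put $\mathcal Z_0=H_r(\mathcal Y)$ and $\rho=\|\mathcal Y-\mathcal Z_0\|_F$. Assume the event $\rho\le\kappa\operatorname{dist}_r(\mathcal Y)$. If $\rho=0$ we stop. Otherwise set

$$\eta'=\frac\varepsilon{4\kappa},\qquad a'=a(R,\eta'),\qquad\theta=\frac{\varepsilon^2}{8\kappa^2a'(N+1)}.$$

Starting from $\mathbb V(\mathcal Y)$, enlarge the space as follows. Let $\mathcal R$ be the residual of $\mathcal Y$ after projection onto the current space. For $1\le|T|\le w$, let $P_T$ project onto the left singular vectors of $\mathcal R_{<T>}$ with singular values above $\theta\rho$. There are at most $\theta^{-2}$ of these. Add the ranges of all operators $\bigotimes_{T\in\pi}P_T$ with $\pi$ admissible.

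Stop when this would reduce $\|\mathcal R\|_F^2$ by less than $\theta^2\rho^2$, and output the current projection. There are at most $\theta^{-2}+1$ rounds, which gives the bounds on rank and time.

At termination, $\|(\bigotimes_{T\in\pi}P_T)\mathcal R\|_F\le\theta\rho$ for each admissible $\pi$. Replacing the factors of a unit $w$-product by their projections, one at a time, gives

$$|\langle\mathcal R,\mathcal V\rangle|\le(N+1)\theta\rho\qquad(\mathcal V\in\mathscr P).$$

If $\rho\le\operatorname{dist}_r(\mathcal Y)$ we are done. Otherwise, take any $\mathcal X$ with $\operatorname{rank}_w\mathcal X\le r$ and $\|\mathcal Y-\mathcal X\|_F\le\rho$. Apply Theorem 4.4(ii) to $\mathcal X-\mathcal Z_0$, whose norm is at most $2\rho$. Since $\mathcal R\perp\mathcal Z_0$,

$$\begin{aligned}\|\mathcal R\|_F^2&=\langle\mathcal R,\mathcal Y-\mathcal X\rangle+\langle\mathcal R,\mathcal X-\mathcal Z_0\rangle\\&\le\|\mathcal R\|_F\big(\|\mathcal Y-\mathcal X\|_F+2\eta'\rho\big)+2a'(N+1)\theta\rho^2.\end{aligned}$$

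Thus $\|\mathcal R\|_F\le\|\mathcal Y-\mathcal X\|_F+\varepsilon\rho/\kappa$. Taking the infimum over $\mathcal X$ proves the claim. ∎

## 6. Tensor Completion

Sampling entries does not give an isometry, because a single entry is a $w$-product. Nevertheless, Theorem 4.4(ii) gives approximate completion from a bound on the entries alone. Let $\Omega$ contain each position independently with probability $s$, and let $\mathcal X_\Omega$ agree with $\mathcal X$ on $\Omega$ and vanish elsewhere.

**Theorem 6.1.** *Let $\operatorname{rank}_w(\mathcal X)\le r$, and let all entries of $\mathcal X$ have absolute value at most $\alpha$. For $0<\varepsilon\le1$, let $\hat{\mathcal X}$ be the projection of $s^{-1}\mathcal X_\Omega$ onto $a(r,\varepsilon)\alpha n^{N/2}\mathscr K$. If*

$$m:=sn^N\ge C(r/\varepsilon)^Cn^{\max\{w,N/2\}}(\log 2n)^C,$$

*then $n^{-N}\mathbb E\|\hat{\mathcal X}-\mathcal X\|_F^2\le2\varepsilon^2\alpha^2$.*

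*Proof.* Normalize so that $\alpha n^{N/2}=1$, and put $\mathcal W=s^{-1}\mathcal X_\Omega-\mathcal X$. Comparison with the approximant from Theorem 4.4(ii) gives

$$\|\hat{\mathcal X}-\mathcal X\|_F^2\le\varepsilon^2+4a(r,\varepsilon)h(\mathcal W).$$

Let $\chi$ be the indicator of $\Omega$. Symmetrization and the contraction principle give

$$\mathbb Eh(\mathcal W)\le C(\alpha/s)\,\mathbb Eh(\chi\circ G).$$

Put $L=\log2n$ and $t=1+sn^{\bar w}$. It suffices to prove

$$\mathbb Eh(\chi\circ G)\le CL^C\sqrt t,\tag{6.1}$$

since then $\mathbb Eh(\mathcal W)\le CL^C\big(n^{N/2}/m+\sqrt{n^{\bar w}/m}\big)$.

By Chernoff's inequality, except with probability $n^{-10N}$, every fiber along a set of at most $\bar w$ modes contains at most $C(t+L)$ sampled positions. Events of this probability contribute at most $C$ to the expectations below. For the nuclear norm balls, (6.1) now follows from the first inequality in (F3).

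For a body (3.1), use (4.3). Its first term is a fiber count. Apply the first inequality in (F3) to $G$ and then to $G'$. This bounds $\mathbb E_{G,G'}\|\Xi\|$ by $CL$ times the largest norm of four matrices. These are obtained from the coefficients of $\Xi$ by attaching each of the two Gaussian indices to the rows or to the columns.

If the Gaussian indices go to different sides, the matrix is block diagonal. Each block is the outer product of two fibers of $\chi$, so the norm is at most $C(t+L)$.

If they go to the same side, the matrix has orthogonal rows or orthogonal columns. Its squared norm is

$$\max_{j,k}\ \sum_i\Big(\sum_{k'}\chi_{ijk'}\Big)\Big(\sum_{j'}\chi_{ij'k}\Big).$$

For fixed $j,k$, the summands are independent and have total mean at most $s^2n^N+sd_1\le2t^2$. On the event above, each is at most $C(t+L)^2$. Chernoff's inequality for the truncated summands bounds all these sums by $CL^3t^2$, except with probability $n^{-10N}$. So (4.3) is at most $CL^Ct$, which proves (6.1). ∎

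## 7. Conclusions

We extended minimum $n$-rank approximation to sums of tensors that have low rank in different unfoldings. The conclusions are as follows.

- Every tensor with $\operatorname{rank}_w\le r$ can be recovered in polynomial time from $r^{O(1)}n^{\max\{w,N/2\}}$ Gaussian measurements. Adding different balanced unfoldings does not increase the exponent of $n$.
- Projection onto products of random contractions is a quasi-optimal thresholding operator, however much the summands cancel.
- The same structure gives $(1+\varepsilon)$-approximations of polynomial rank and approximate completion of bounded tensors.

The exponent of $r$ is large and depends on $N$, so the results do not yet give a practical method, and we report no numerical experiments. It remains open whether $O(rn^w)$ measurements suffice in polynomial time for $w\ge N/2$. Exact completion under a suitable incoherence condition is also left open.
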